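# On the Threshold Order of Spiking Neurons and of Disjunctions of Threshold Gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spiking neuron can be simulated by a disjunction of threshold gates and also by a sigma-pi unit. The number of gates required is its threshold number, and the degree required is its threshold order. We relate these two measures. Every disjunction of $k$ threshold gates on $n\ge 8$ inputs, with arbitrary weights, has threshold order at most $n/2+\sqrt{(n/2)\ln(nk)}$. Conversely, for fixed $\varepsilon>0$ and large $n$, some disjunction of $n^{O(\log n)}$ gates has order at least $(1/2-\varepsilon)n$. Hence the largest order is $(1/2+o(1))n$ throughout the range $n^{\omega(\log n)}\le k\le 2^{o(n)}$. For a spiking neuron with rectangular pulses we lower Schmitt's upper bound from $n-1$ to $(2n+3)/5$. If instead each of $n\ge4$ inputs may have its own nonnegative unimodal pulse, the largest order is exactly $\lfloor n/2\rfloor$. The optimal constants for polynomially many gates and for rectangular pulses remain open.

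## 1 Introduction

A spiking neuron fires if its membrane potential reaches a threshold at some moment. At each single moment it acts as a threshold gate. Time therefore supplies a disjunction, and this is the source of the additional power that the neuron has in the Boolean domain.

Schmitt [12] measured this power in two ways. For a neuron with $n$ inputs and rectangular pulses he placed the threshold number between $\lfloor n/2\rfloor$ and $n-1$, and the threshold order between $\Omega(n^{1/3})$ and $n-1$. He derived the last bound from the representation of the neuron as a disjunction, and he asked for tight bounds on the order. We investigate here how far that argument can be improved: what does the threshold number of a function imply about its threshold order?

By a theorem of Sherstov [13], two gates can already force linear order, so the question concerns the constant. We show that the constant is $1/2$ for every number of gates between $n^{\omega(\log n)}$ and $2^{o(n)}$. This is also the constant of a random Boolean function. Thus quasi-polynomially many gates can be asymptotically as hard for a sigma-pi unit as a random function, while any larger constant takes exponentially many.

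Section 2 gives definitions and earlier results. In Section 3 we prove a lower bound on the threshold number of every function whose order exceeds $n/2$. Section 4 contains the constructions showing that $1/2$ is the right constant. In Section 5 we return to single neurons and find that unimodal pulses attain the constant $1/2$, whereas rectangular pulses cannot exceed $2/5$. Section 6 lists what remains open.

## 2 Basic concepts and related work

For $x\in\{0,1\}^n$ let $|x|$ be the number of ones in $x$. A Boolean function $f$ is *positive* if $x\le y$ componentwise implies $f(x)\le f(y)$. It is *unate* if it becomes positive when some of its variables are complemented. A *threshold gate* tests an inequality $\sum_i w_ix_i\ge\theta$ with real coefficients, and so computes a unate function.

The *threshold number* of $f$ is the least number of threshold gates whose disjunction is $f$. The *threshold order* of $f$, also called its threshold degree, is the least degree of a real polynomial that is positive on $f^{-1}(1)$ and negative on $f^{-1}(0)$. This is the degree that a sigma-pi unit needs for $f$. We write $\operatorname{ord}(n,k)$ for the largest order of a function on $n$ variables with threshold number at most $k$. Complementing inputs or the output preserves the order, so $\operatorname{ord}(n,k)$ is also the largest threshold degree of an intersection of $k$ halfspaces.

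A *spiking neuron* is given by a threshold $\theta$ and *pulses* $h_1,\dots,h_n:\mathbb R\to\mathbb R$, also known as postsynaptic potentials. It outputs 1 on input $x$ if and only if
$$\sum_{i=1}^n x_ih_i(t)\ge\theta\quad\text{for some } t\in\mathbb R .$$
The pulses are *rectangular* if $h_i$ equals a weight $w_i$ on $[d_i,d_i+1)$ and vanishes elsewhere, where $d_i\ge0$ is a delay. This is the model of Maass [8] that is studied in [12].

Minsky and Papert [9] showed that the order of an intersection of two halfspaces is unbounded. Klivans, O'Donnell and Servedio [7] gave upper bounds for intersections of halfspaces with small integer weights. Sherstov [13, 14] proved that there are two halfspaces on disjoint sets of variables whose intersection has order $\Omega(n)$, with an unspecified constant. Thus $\operatorname{ord}(n,k)=\Theta(n)$ for all $k\ge2$. We know of no earlier determination of the constant for subexponential $k\geq 2$.

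Sherstov's theorem also gives order $\Omega(n)$ for rectangular pulses. Negate his function to obtain a disjunction of two gates, and complement variables so that all weights are nonnegative. Neither gate is constant, so both thresholds can be scaled to 1. Then give the two groups of inputs the delays 0 and 1.

For comparison, almost all Boolean functions have order $(1/2+o(1))n$ (see O'Donnell and Servedio [10]), and Anthony [1] has shown that the typical value is exactly $n/2$ for even $n$. However, almost all functions have threshold number $\Omega(2^n/n)$ [15].

For real functions on $\{0,1\}^n$ put $\langle u,v\rangle=\sum_xu(x)v(x)$ and $\|u\|^2=\langle u,u\rangle$. A *$D$-witness* for $f$ is a function $\psi\not\equiv0$ that is nonnegative on $f^{-1}(1)$, nonpositive on $f^{-1}(0)$, and orthogonal to all polynomials of degree less than $D$. We use the following standard consequence of linear programming duality.

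**Proposition 1 (see [2, 11])** *Let $D\ge1$ be an integer. A Boolean function has order at least $D$ if and only if it has a $D$-witness.*

The characters $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ form an orthogonal basis, and a $D$-witness lies in the span of those with $|S|\ge D$. We denote by $H$ the binary entropy function, and we set $0^0=1$.

## 3 On the threshold number

Jeroslow [5] proved that parity, which has order $n$, has threshold number $2^{n-1}$. We extend his lower bound to all functions of order greater than $n/2$. The only property of threshold gates that we need is unateness. The same is true of Kane's bound $O(\sqrt{n\log k})$ on the average sensitivity of an intersection of $k$ halfspaces [6], although our argument is different.

The main step is to show that one gate can carry only an exponentially small part of a witness.

**Lemma 2** *Let $n/2<D\le n$, and let $\psi$ be orthogonal to all polynomials of degree less than $D$. Suppose that $\psi\ge0$ on the set $U$ of inputs accepted by some unate function. Then*
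$$\sum_{x\in U}\psi(x)^2\le 2^{-n(1-H(D/n))}\,\|\psi\|^2 .$$

**Proof.** Complementing variables preserves degrees and norms, so we may assume that $U$ is closed upwards. Put $\gamma=2D/n-1\in(0,1]$. Let $v$ equal $\psi$ on $U$ and 0 elsewhere, and define
$$u(x)=\sum_{y\le x}\gamma^{|x|-|y|}\,v(y).$$
Then $u\ge v\ge0$, and $u$ vanishes outside $U$. Hence
$$\langle\psi,u\rangle\ge\|v\|^2. \tag{1}$$

We show that $u$ has little weight on characters of degree at least $D$. Consider the following matrices, with rows and columns indexed by $0,1$:
$$N=\begin{pmatrix}1&0\\ \gamma&1\end{pmatrix},\qquad M=\begin{pmatrix}1&-\gamma\\ -\gamma&1\end{pmatrix},\qquad N^{\mathsf T}MN=\begin{pmatrix}1-\gamma^2&0\\0&1\end{pmatrix}.$$
Since $u=N^{\otimes n}v$, we have
$$\langle u,M^{\otimes n}u\rangle=\sum_y(1-\gamma^2)^{n-|y|}\,v(y)^2\le\|v\|^2. \tag{2}$$
The character $\chi_S$ is an eigenvector of $M^{\otimes n}$ with eigenvalue $(1+\gamma)^{|S|}(1-\gamma)^{n-|S|}$. All these eigenvalues are nonnegative, and for $|S|\ge D$ they are at least
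$$\lambda=(1+\gamma)^D(1-\gamma)^{n-D}=2^{n(1-H(D/n))}.$$
Let $u'$ be the orthogonal projection of $u$ onto the span of the $\chi_S$ with $|S|\ge D$. Then (2) gives $\lambda\|u'\|^2\le\|v\|^2$. As $\psi$ lies in this span, (1) yields
$$\|v\|^2\le\langle\psi,u\rangle=\langle\psi,u'\rangle\le\lambda^{-1/2}\,\|\psi\|\,\|v\| .$$
Thus $\|v\|^2\le\|\psi\|^2/\lambda$. □

**Theorem 3** *Let $f$ be a disjunction of $k$ unate functions on $n$ variables. If $f$ has order $\delta n$ with $\delta>1/2$, then*
$$k\ \ge\ \Bigl(\tfrac12-\sqrt{\delta(1-\delta)}\Bigr)\,2^{n(1-H(\delta))}.$$
*In particular, this is a lower bound on the threshold number of every function of order $\delta n>n/2$.*

**Proof.** Let $\psi$ be a $\delta n$-witness for $f$ with $\|\psi\|=1$. Write $\psi=\psi_+-\psi_-$ for its decomposition into positive and negative parts, and put $\alpha=\|\psi_+\|^2$. The sets accepted by the $k$ unate functions cover the support of $\psi_+$, and $\psi\ge0$ on each of them. By Lemma 2,
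$$\alpha\le k\,2^{-n(1-H(\delta))}.$$

It remains to bound $\alpha$ from below. Let $A$ be the operator that averages a function over the $n$ neighbours of a point in the cube. It is symmetric, has nonnegative entries and norm 1, and satisfies $A\chi_S=(1-2|S|/n)\chi_S$. Therefore
$$2\delta-1\le-\langle\psi,A\psi\rangle\le2\langle\psi_+,A\psi_-\rangle\le2\sqrt{\alpha(1-\alpha)} .$$
Squaring gives $(\alpha-\frac12)^2\le\delta(1-\delta)$, so $\alpha\ge\frac12-\sqrt{\delta(1-\delta)}$. □

For $\delta=1$ the bound equals $2^{n-1}$, which is Jeroslow's exact value. Near $\delta=1/2$ it takes the following form.

**Corollary 4** *For $n\ge8$ and $k\ge1$, every disjunction of $k$ unate functions on $n$ variables has order at most*
$$\frac n2+\sqrt{\frac n2\,\ln(nk)} .$$
*The same bound therefore holds for $\operatorname{ord}(n,k)$.*

**Proof.** Let the order be $\delta n=n/2+\tau$. If $\tau\le\sqrt n$, the claim follows from $\ln(nk)\ge2$. Otherwise
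$$\tfrac12-\sqrt{\delta(1-\delta)}\ \ge\ (\delta-\tfrac12)^2\ >\ 1/n .$$
Pinsker's inequality states that $(1-H(\delta))\ln2\ge2(\delta-\frac12)^2$. Theorem 3 now gives $nk\ge e^{2\tau^2/n}$. □

## 4 On the threshold order

We turn to lower bounds on $\operatorname{ord}(n,k)$. The examples of [13, 14] cannot match Corollary 4, because two gates on disjoint variables never need order more than $n/4+1$. To see this, write the gates as $\ell_1>0$ and $\ell_2>0$, with affine forms that do not vanish on the cube and with $\ell_2$ depending on $s\le n/2$ variables. For large $K$ the function $\ell_1+e^{K\ell_2}$ has the sign of the disjunction. Split $\ell_2=\ell'+\ell''$ into forms on $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$ variables. Then $\ell_1e^{-K\ell'}+e^{K\ell''}$ has the same sign, and on the cube it is a polynomial of degree at most $s/2+1$.

Our examples combine the symmetrization of Minsky and Papert [9] with the fact that any point of a sphere can be cut off by a hyperplane. Divide the variables into $m$ groups of sizes $b_1,\dots,b_m$, and let $c(x)\in\mathbb Z^m$ list the numbers of ones in the groups.

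**Lemma 5** *Let $X\subseteq\prod_i\{0,\dots,b_i\}$, and let $\varphi:X\to\mathbb R$ be not identically zero. Suppose that $\sum_{a\in X}\varphi(a)P(a)=0$ for all polynomials $P$ of degree less than $D$. Then every Boolean function $f$ such that*
$$f(x)=1\iff\varphi(c(x))>0\qquad\text{whenever } c(x)\in X \tag{3}$$
*has order at least $D$. If $X$ lies on a sphere with centre $z$ and radius $\rho$, then (3) holds for the disjunction of the gates*
$$(a-z)\cdot(c(x)-z)\ge\rho^2\qquad(a\in X,\ \varphi(a)>0).$$

**Proof.** Suppose that a multilinear polynomial $p$ of degree less than $D$ represents $f$ in sign. Let $P(a)$ be the average of $p$ over the inputs with $c(x)=a$. A monomial with $e_i$ variables from group $i$ has average $\prod_i\binom{a_i}{e_i}/\binom{b_i}{e_i}$, so $P$ is a polynomial of degree less than $D$. By (3), $P$ is positive where $\varphi>0$ and negative on the rest of $X$. Hence $\sum_a\varphi(a)P(a)>0$, a contradiction.

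For $a,a'$ on the sphere we have $(a-z)\cdot(a'-z)=\rho^2-\frac12\sum_i(a_i-a_i')^2$. Thus the gate belonging to $a$ accepts an input with $c(x)\in X$ exactly when $c(x)=a$. □

We find a sphere with many grid points by the pigeonhole argument of Behrend [3]. Comparing the number of points with the number of monomials, as is done for random functions (see [10]), then supplies $\varphi$. The gain is that about $\log n$ groups are enough for this comparison.

**Theorem 6** *For $2\le m\le n$ there is a disjunction of at most $n^m$ threshold gates on $n$ variables, with weights in $\{0,\dots,\lfloor n/m\rfloor\}$, whose order is at least*
$$\frac{n-m}{2}-n\sqrt{\frac{2\ln n}{m}} .$$
*In particular, for fixed $\varepsilon>0$ and large $n$, order at least $(1/2-\varepsilon)n$ is reached with $n^{\lceil 8\varepsilon^{-2}\ln n\rceil}$ gates.*

**Proof.** We may assume that the bound is positive. Use $m$ groups of size $b=\lfloor n/m\rfloor$ and ignore the remaining variables. On the grid $G=\{0,\dots,b\}^m$ the pair $(\sum_ia_i,\sum_ia_i^2)$ takes at most $(mb+1)(mb^2+1)<n^4$ values. Hence there are $\beta$ and $\rho$ such that
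$$X=\Bigl\{a\in G:\ \sum_ia_i=\beta,\ \sum_ia_i^2=\rho^2\Bigr\}$$
has more than $|G|/n^4$ elements. (The condition on $\sum_i a_i$ will be used only in Section 5.)

Put $D=\lceil mb/2-b\sqrt{2m\ln n}\,\rceil$. Reduction modulo the polynomials $a_i(a_i-1)\cdots(a_i-b)$ changes no value on $G$ and raises no degree. So on $G$ the polynomials of degree less than $D$ are spanned by the monomials $\prod_ia_i^{e_i}$ with $e\in G$ and $\sum_ie_i\le D-1$.

For uniformly random $e\in G$ the coordinates are independent, lie in $[0,b]$, and have mean $b/2$. Hoeffding's inequality [4] gives
$$\Pr\Bigl[\sum_ie_i\le \frac{mb}2-s\Bigr]\le e^{-2s^2/(mb^2)}\qquad(s\geq 0).$$
With $s=b\sqrt{2m\ln n}$ we see that there are at most $|G|/n^4<|X|$ such monomials. The homogeneous linear system for $\varphi$ in Lemma 5 thus has more unknowns than equations, and it has a nonzero solution.

Lemma 5 with $z=0$ yields a function of order at least $D$ that is a disjunction of at most $|G|\le n^m$ gates $a\cdot c(x)\ge\rho^2$. The stated bound follows from $n-m<mb\le n$. For the last claim take $m=\lceil8\varepsilon^{-2}\ln n\rceil$. □

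With more gates we obtain an explicit function that reaches $n/2$ and passes it.

**Theorem 7** *Let $n=m(m-1)+r$ with $m\ge2$ and $r\ge0$. There is an explicit function on $n$ variables with threshold number at most $m!\,2^{r-1}$ and order at least $(n+r)/2$. In particular, $2^{O(\sqrt n\log n)}$ gates suffice for order at least $n/2$.*

**Proof.** Take $m$ groups of size $m-1$ and $r$ groups of size 1. Let $X$ consist of all $(\pi,y)$ where $\pi$ is a permutation of $(0,\dots,m-1)$ and $y\in\{0,1\}^r$. This set lies on a sphere whose centre has $m$ coordinates $0$ and $r$ coordinates $1/2$. Put
$$\varphi(\pi,y)=\operatorname{sgn}(\pi)\,(-1)^{|y|},$$
which is positive at $m!\,2^{r-1}$ points.

The sum of $\varphi$ against a monomial $\prod_i\pi_i^{e_i}\prod_jy_j^{e'_j}$ is the product of a sum over $\pi$ and a sum over $y$. The first is a determinant that vanishes unless the $e_i$ are distinct. The second vanishes unless every $e'_j\ge1$. A nonzero product therefore requires degree at least $m(m-1)/2+r=(n+r)/2$, and Lemma 5 applies. For the last claim take $m$ maximal, so that $r<2m$. □

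Together with Section 3, these constructions give our main result.

**Corollary 8**

*(a) If $n^{\omega(\log n)}\le k\le2^{o(n)}$, then $\operatorname{ord}(n,k)=(1/2+o(1))\,n$.*

*(b) Fix $0<\kappa\le1$, and define $\delta_\kappa\in(1/2,1]$ by $H(\delta_\kappa)=1-\kappa$. Then*
$$\Bigl(\frac{1+\kappa}2-o(1)\Bigr)n\ \le\ \operatorname{ord}(n,2^{\kappa n})\ \le\ (\delta_\kappa+o(1))\,n .$$

**Proof.** For (a) use Corollary 4, and use Theorem 6 with $m=\lfloor\ln k/\ln n\rfloor$. This $m$ satisfies $m=o(n)$ and $m/\ln n\to\infty$.

The upper bound in (b) follows from Theorem 3, whose first factor is at least $(\delta-\frac12)^2\ge1/(4n^2)$. For the lower bound apply Theorem 7 with the least $m$ such that $m(m-1)\ge(1-\kappa)n+n^{2/3}$. For large $n$ we have $m!\le2^{n^{2/3}}$ and $\kappa n-O(n^{2/3})\le r\le\kappa n-n^{2/3}$. □

By (b), the condition $k\le2^{o(n)}$ in (a) cannot be relaxed.

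## 5 On the shape of the pulses

Schmitt [12] observed that his lower bounds carry over to pulses of more realistic shapes. We now give upper bounds for general shapes and show that the shape affects the constant.

A pulse *changes sign at most $s$ times* if the time axis can be divided into at most $s+1$ intervals on each of which the pulse is nonnegative throughout or nonpositive throughout.

**Corollary 9** *Suppose that a spiking neuron has $n\ge8$ inputs and that each pulse changes sign at most $s$ times. Then its function has order at most $n/2+\sqrt{(n/2)\ln(n^2s+n)}$. For $s\le2^{o(n)}$ this bound is $(1/2+o(1))n$.*

**Proof.** The $n$ divisions of the time axis have a common refinement into at most $ns+1$ intervals. Within one interval no pulse takes both signs, so reaching the threshold during that interval is a unate function of the input. Apply Corollary 4. □

Without sign changes the function is unate, and an elementary argument removes the error term. It rests on the following consequence of orthogonality.

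$(*)$ *If $\psi$ is a $D$-witness and $p$ is a polynomial of degree less than $D$ with $p\psi\ge0$ everywhere, then $p$ vanishes on the support of $\psi$.*

The first part of the next lemma is simple, and we claim no novelty for it.

**Lemma 10** *Let $f$ be a positive function of order $D\ge2$ on $n$ variables, and put $g=n-2D$. Then $g\ge0$. If moreover $D>g+2$, then every $x$ in the support of a $D$-witness for $f$ satisfies $D\le|x|\le D+g$.*

**Proof.** Let $y$ lie in the support of a $D$-witness. If $f(y)=1$, the monomial $\prod_{i:y_i=1}x_i$ equals 1 at $y$ and vanishes wherever $f=0$. By $(*)$ we get $|y|\ge D$. If $f(y)=0$, the polynomial $-\prod_{i:y_i=0}(1-x_i)$ shows in the same way that $|y|\le n-D$. Were $D>n/2$, the linear polynomial $|x|-n/2$ would now contradict $(*)$. Thus $g\ge0$.

Let $Q(s)=\prod_{j=D}^{n-D}(s-j)$, with one further factor $s-D$ if $g$ is odd. Its degree is odd and at most $g+2$. Points of the support with $|x|>n-D$ have $f(x)=1$ and $Q(|x|)>0$. Those with $|x|<D$ have $f(x)=0$ and $Q(|x|)<0$. At all other points $Q(|x|)=0$. If $D>g+2$, then $(*)$ rules out points of the first two kinds. □

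A pulse is *unimodal* if it is nondecreasing up to some time and nonincreasing from then on. We say that it has *$k$ steps* if it is constant on $[j,j+1)$ for $j=1,\dots,k$ and zero elsewhere.

**Theorem 11** *Consider spiking neurons with $n\ge4$ inputs and nonnegative unimodal pulses, which may have different shapes for different inputs.*

*(a) The largest order of a function computed by such a neuron is exactly $\lfloor n/2\rfloor$.*

*(b) For fixed $\varepsilon>0$ and large $n$, order at least $(1/2-\varepsilon)n$ is reached with pulses of $n^{O(\log n)}$ steps.*

**Proof.** (a) The function is positive, so the upper bound follows from Lemma 10.

For the lower bound let $m=\lfloor n/2\rfloor$, and use inputs $y_1,z_1,\dots,y_m,z_m$. A remaining input gets the zero pulse. Let $a^1,\dots,a^k$ be the vectors in $\{0,1\}^m$ with an odd number of ones. Put $L_1(j)=(m-1)(k-j)$ and $L_i(j)=j$ for $i\ge2$. In step $j$, give the pulse of $y_i$ the value $L_i(j)+a_i^j$, and give the pulse of $z_i$ the value $L_i(j)+1-a_i^j$. These values are nonnegative and monotone in $j$, so the pulses are unimodal.

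Set $\theta=(m-1)k+m$. If $z_i=1-y_i$ for all $i$, the potential in step $j$ is $(m-1)k$ plus the number of positions in which $y$ and $a^j$ agree. On these inputs the neuron computes the parity of $y$, which has order $m$ [9]. The substitution $z_i=1-y_i$ raises no degree, so the order of the neuron's function is at least $m$.

(b) We may assume $\varepsilon<1/2$. Apply the construction of Theorem 6 to $n-1$ variables with $\varepsilon/2$ in place of $\varepsilon$. Let $a^1,\dots,a^k$ be the points of $X$ where $\varphi>0$. In step $j$, give every input of group $i$ the pulse value $jb+a_i^j$, and give the $n$-th input the value $(k-j)b\beta$. Unused inputs get the zero pulse. Again all values are nonnegative and monotone in $j$.

Set $\theta=kb\beta+\rho^2$. If $x_n=1$ and $c(x)\in X$, the potential in step $j$ is $kb\beta+a^j\cdot c(x)$. So the restriction to $x_n=1$ satisfies (3). By Lemma 5 its order is at least $(1-\varepsilon)(n-1)/2$, which exceeds $(1/2-\varepsilon)n$ for large $n$. □

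Rectangular pulses are weaker by a constant factor. The following bound replaces the bound $n-1$ of [12, Proposition 9].

**Theorem 12** *Every function computed by a spiking neuron with $n$ inputs and rectangular pulses has order at most $(2n+3)/5$.*

**Proof.** Number the inputs so that $d_1\le\dots\le d_n$. The inputs active at time $t$ are those with $t-1<d_i\le t$. They form an interval of indices, which we call a *window*. Complement the variables that have negative weights. The function becomes a positive function $f$ with
$$f(x)=1\iff\sum_{i\in I}|w_i|\,x_i\ge\theta_I\ \text{ for some window } I,$$
for suitable numbers $\theta_I$. We say that $I$ *fires* at $x$ if its inequality holds.

Let $D$ be the order of $f$ and put $g=n-2D$. The claim is equivalent to $D\le2g+3$, and it is trivial for $D\le1$. Suppose that $D\ge2$ and $D>2g+3$, and let $Y$ be the support of a $D$-witness. Lemma 10 gives $g\ge0$ and $D\le|x|\le D+g$ for all $x\in Y$.

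Suppose that $I$ fires at $y\in Y$. Then $I$ fires wherever the monomial $\prod_{i\in I:\,y_i=1}x_i$ equals 1. By $(*)$ this monomial has degree at least $D$. Consequently,

> a window that fires at a point of $Y$ misses at most $g$ of the ones of that point. (4)

Let $y$ be the lexicographically largest point of $Y$. Let $A$ be the set of positions of its first $g+1$ ones, and put $a=\max A$. Every point of $Y$ with ones on $A$ agrees with $y$ in positions $1,\dots,a$, since an additional one there would make it lexicographically larger.

Among the points of $Y$ with ones on $A$, let $z$ be lexicographically largest when read from the right. Let $B$ be the set of positions of its last $g+1$ ones, and put $b=\min B$. Since $|z|\ge D>2g+2$, we have $a<b$. Let $Z$ be the set of points of $Y$ with ones on $A\cup B$. Then $z\in Z$, and by the two extremal choices all points of $Z$ agree in every position $i\le a$ and every position $i\ge b$.

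By (4), a window that fires at a point of $Z$ meets both $A$ and $B$. Being an interval, it contains $\{a,\dots,b\}$. On $Z$, the inequality of any window $I\supseteq\{a,\dots,b\}$ reads
$$\sum_{a<i<b}|w_i|\,x_i\ge\theta'_I$$
for a constant $\theta'_I$. The left side does not depend on $I$. So on $Z$ the function $f$ agrees with a single threshold gate, or with the constant 0 if there is no such window.

Choose an affine function $\ell$ that is positive at the points of $Z$ with $f=1$ and negative at the other points of $Z$. The polynomial
$$\ell(x)\prod_{i\in A\cup B}x_i$$
has the sign of the witness on $Z$ and vanishes on $Y\setminus Z$. Its degree is at most $2g+3<D$, and it does not vanish at $z$. This contradicts $(*)$. □

## 6 Conclusions

We have determined the leading constant of the largest threshold order for all threshold numbers between $n^{\omega(\log n)}$ and $2^{o(n)}$. It equals $1/2$ throughout this range and grows as soon as the number of gates is exponential. The same constant bounds every spiking neuron whose pulses change sign subexponentially often, and nonnegative unimodal pulses attain it. For rectangular pulses the order is $\Omega(n)$ by Sherstov's theorem and at most $(2n+3)/5$. The shape of the pulses therefore changes the degree that a sigma-pi unit needs by a constant factor.

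Three questions are left open. We have not determined the constant for rectangular pulses, and we do not claim that $2/5$ is optimal. We do not know whether polynomially many threshold gates can reach order $(1/2-o(1))n$. Finally, for $2^{\kappa n}$ gates with $0<\kappa<1$, the two bounds of Corollary 8(b) do not meet.

## References

[1] M. Anthony, Almost every Boolean function has central threshold degree, arXiv:2610.15057, 2026.

[2] J. Aspnes, R. Beigel, M. Furst and S. Rudich, The expressive power of voting polynomials, Combinatorica 14 (1994) 135–148.

[3] F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proceedings of the National Academy of Sciences USA 32 (1946) 331–332.

[4] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.

[5] R. G. Jeroslow, On defining sets of vertices of the hypercube by linear inequalities, Discrete Mathematics 11 (1975) 119–124.

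[6] D. M. Kane, The average sensitivity of an intersection of half spaces, in: *Proceedings of the 46th Annual ACM Symposium on Theory of Computing*, 2014; arXiv:1309.2987.

[7] A. R. Klivans, R. O'Donnell and R. A. Servedio, Learning intersections and thresholds of halfspaces, Journal of Computer and System Sciences 68 (2004) 808–840.

[8] W. Maass, Networks of spiking neurons: The third generation of neural network models, Neural Networks 10 (1997) 1659–1671.

[9] M. L. Minsky and S. A. Papert, *Perceptrons: An Introduction to Computational Geometry*, expanded edition, MIT Press, Cambridge, Mass., 1988.

[10] R. O'Donnell and R. A. Servedio, Extremal properties of polynomial threshold functions, Journal of Computer and System Sciences 74 (2008) 298–312.

[11] R. O'Donnell and R. A. Servedio, New degree bounds for polynomial threshold functions, Combinatorica 30 (2010) 327–358.

[12] M. Schmitt, On computing Boolean functions by a spiking neuron, Annals of Mathematics and Artificial Intelligence 24 (1998) 181–191.

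[13] A. A. Sherstov, Optimal bounds for sign-representing the intersection of two halfspaces by polynomials, Combinatorica 33 (2013) 73–96; arXiv:0910.4224.

[14] A. A. Sherstov, The hardest halfspace, Computational Complexity 30 (2021); arXiv:1902.01765.

[15] Yu. A. Zuev and L. I. Lipkin, Estimating the efficiency of threshold representations of Boolean functions, Cybernetics 24 (1988) 713–723.
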